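# Sharp Tails for Conformal Coverage under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. scores, the coverage realized by a split conformal threshold follows a beta law. Order $\varepsilon^{-2}\log(1/\delta)$ calibration points therefore place it within $\varepsilon$ of the nominal level with probability $1-\delta$. We determine the corresponding sample size, up to constants, for stationary scores whose $\alpha$- or $\beta$-mixing coefficients are bounded by an arbitrary sequence $a(r)\downarrow0$, at every $\varepsilon$ and $\delta$. We do this both for split conformal prediction and for the best threshold rule. The answers differ, and a median of blockwise conformal thresholds attains the optimum without knowing the mixing rate. Bad-calibration probabilities decay exponentially throughout the class if and only if $\sum_r 1/\log(e/a(r))<\infty$. Geometric mixing just fails this test: the best possible exponent is of order $n/\log n$. The upper bounds rest on a concentration inequality that is optimal at every mixing rate and removes the factor $\log\log n$ from the inequality of Merlevède, Peligrad and Rio. The lower bounds use processes built from signed measures, and show that the remaining logarithm is necessary.

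## 1 Introduction

Conformal prediction turns a fitted model into prediction sets by comparing a new nonconformity score with held-out scores (Vovk et al., 2005; Papadopoulos et al., 2002). Given calibration scores $T_1,\dots,T_n$ and a level $\gamma\in(0,1)$, the split conformal threshold is
$$
\hat q^{\rm sp}=T_{(k)},\qquad k=\lceil (n+1)\gamma\rceil ,
$$
with $T_{(k)}=+\infty$ if $k>n$. If the scores have a continuous distribution function $F$, a threshold $\hat q$ covers an independent test score with probability
$$
D(\hat q)=F(\hat q).
$$
This *realized coverage* is what a user obtains after calibrating once. For i.i.d. scores and $k\le n$,
$$
D(\hat q^{\rm sp})\sim\operatorname{Beta}(k,n+1-k).
$$
A fixed shortfall in coverage is then exponentially unlikely in $n$.

Ramos, Graziadei and Cabezas (2026) proposed to study dependent calibration through the distance between the law of $D$ and this beta law. For mixing scores they bound the $W_1$ distance by $O(n^{-1/2})$ and pass to tails by Markov's inequality. That route needs order $(\varepsilon\delta)^{-2}$ points to bring the probability of a shortfall $\varepsilon$ below $\delta$, and they list sharper tail comparisons as a direction for future work. This raises two questions. How heavy can the tails of the realized coverage be at a given mixing rate? Can a different threshold have lighter tails?

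We answer both for every mixing rate. Suppose that the mixing coefficient at lag $r$ is at most $a(r)$. The cost of high confidence is governed by
$$
\Theta(\delta)=\sum_{r\ge0:\ a(r)>\delta}\frac1{\log(e/a(r))}.
$$
This sum can be unbounded even when the long-run variance is bounded and the mixing is geometric. For example, let $a(r)=e^{-r}$ and $L=\log(1/\delta)$. The required calibration sizes are of order
$$
\frac{L}{\varepsilon^2}+\frac{L\log(1+L)}{\varepsilon}\quad\text{for split conformal prediction},
\qquad
\frac{L}{\varepsilon^2}+L\log(1+L)\quad\text{for the best rule}.
$$

The paper makes three contributions. First, we find the worst-case calibration size of split conformal prediction and the minimax size over all thresholds (Theorems 5 and 6). The upper bounds need only $\alpha$-mixing, and the lower bounds already hold under $\beta$-mixing. Second, we prove a concentration inequality for bounded strongly mixing sums that is optimal, up to constants, at every mixing rate, deviation and confidence level (Theorem 7). Third, we construct mixing processes with unexpectedly likely long runs (Theorem 8). They yield a necessary and sufficient condition for beta-type tails, and a single geometrically mixing process on which every consistent threshold is badly calibrated with probability at least $\exp(-Cn/\log n)$.

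### 1.1 Related work

**The beta law and dependent calibration.** The training-conditional guarantee in the i.i.d. case is due to Vovk (2012). Oliveira et al. (2024) treat $\beta$-mixing data using the blocking method of Yu (1994). Blocking at one scale needs gaps of order $L$ under geometric mixing, which leads to order $L^2$ points at a fixed tolerance. Barber and Pananjady (2025) bound the marginal coverage gap. Zhai, Cheng and Wu (2026) prove a central limit theorem for realized coverage in time series, and Noonan (2026) studies its variability under clustering. Our subject is the tail of the coverage law, including lower bounds that apply to all thresholds.

**Concentration under strong mixing.** Polynomial rates are covered by the Fuk–Nagaev inequality in Rio (2017, Chapter 6), with matching examples in Dedecker, Gouëzel and Merlevède (2018). Stretched exponential rates are covered by Merlevède, Peligrad and Rio (2011). For geometric rates, Merlevède, Peligrad and Rio (2009) bound the tail of a centered sum of bounded variables by
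$$
\exp\Big(-\frac{cx^2}{n+x\log n\log\log n}\Big).
$$
Our upper bound uses their Cantor-type blocking and Rio's coupling. We average the blocking over shifts, in the spirit of the fractional covers of Janson (2004).

Geometrically ergodic Markov chains have sub-Gaussian concentration without a logarithm (Dedecker and Gouëzel, 2015). A logarithm appears for such chains when the bound is written with the asymptotic variance (Adamczak, 2008), but that is a different effect. Bryc and Dembo (1996) prove a large deviation principle at the rate $\exp(-r\log^{1+\kappa}r)$, $\kappa>0$. To our knowledge, it was not known whether geometric mixing alone implies exponential bounds on large deviations. We show that it does not.

**Medians and finitely dependent processes.** Taking a median over blocks is a classical way to raise confidence (Nemirovsky and Yudin, 1983). Humbert et al. (2023) use quantiles of conformal quantiles for independent data, and Lovas and Tukora (2026) give upper bounds for median-of-means under strong mixing. What is new here is the optimality of the median at every mixing rate. Our lower-bound construction is related to the algebraic one-dependent processes of Aaronson et al. (1989) and to Shearer's measure. The final step of its positivity proof is the usual ratio induction for hard-core partition functions (Shearer, 1985; Scott and Sokal, 2005).

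## 2 Background

We collect the notation and the standard facts used in the proofs.

### 2.1 Conformal prediction

Fix $\gamma\in(0,1)$. The scores $(T_i)_{i\in\mathbb Z}$ are stationary, with continuous marginal distribution function $F$. A *threshold rule* $\hat q$ is a measurable function of $T_1,\dots,T_n$, and possibly of independent randomization, with values in $[-\infty,\infty]$.

We work with the decoupled coverage $D(\hat q)=F(\hat q)$. For a test score $\ell$ steps after the calibration block, the calibration-conditional coverage differs from it by at most the $\phi$-mixing coefficient at lag $\ell$ (Ramos et al., 2026, Section 4.3).

The tails of the split threshold reduce to counts. Let $A_n(t)=\sum_{i\le n}\mathbf 1\{F(T_i)\le t\}$, which has mean $nt$. Since $n\gamma\le k<n\gamma+2$, for $\eta n\ge2$ we have
$$
\begin{aligned}
D(\hat q^{\rm sp})<\gamma-\eta&\ \Longrightarrow\ A_n(\gamma-\eta)-n(\gamma-\eta)\ge\eta n,\\
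D(\hat q^{\rm sp})>\gamma+\eta&\ \Longrightarrow\ A_n(\gamma+\eta)-n(\gamma+\eta)\le-\eta n/2 .
\end{aligned}\tag{1}
$$
The event on the left is empty if the corresponding argument of $A_n$ lies outside $(0,1)$.

### 2.2 Mixing Coefficients and Coupling

For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,B\in\mathcal G}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. For a sequence $(X_i)$, let $\alpha(r)$ be the supremum over $j$ of this coefficient between $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+r}$. Let $\beta(r)$ be the supremum over $j$ of the total variation distance between the joint law of these two blocks and the product of their laws. Then $\alpha(r)\le\beta(r)$.

**Proposition 1 (Covariance Bound).** *If $U$ and $U'$ take values in intervals of lengths $v$ and $v'$, then $|\operatorname{Cov}(U,U')|\le vv'\,\alpha(\sigma(U),\sigma(U'))$.*

This follows by integrating $\operatorname{Cov}(\mathbf 1\{U>x\},\mathbf 1\{U'>y\})$ over $x$ and $y$.

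**Proposition 2 (Conditional Monotone Coupling).** *Let $U$ take values in an interval of length $v$, let $\mathcal F$ be a $\sigma$-field, and let $\xi$ be uniform and independent of $(\mathcal F,U)$. There is an $\mathcal F\vee\sigma(U,\xi)$-measurable variable $U^*$, independent of $\mathcal F$ and distributed as $U$, such that*
$$
\mathbb E|U-U^*|\le2v\,\alpha(\mathcal F,\sigma(U)).
$$

This is Rio's coupling (Rio, 2017, Chapter 5). One transports the conditional law of $U$ monotonically onto its unconditional law. The cost is $\int\mathbb E|\mathbb P(U\le x\mid\mathcal F)-\mathbb P(U\le x)|\,dx$, and the integrand is at most $2\alpha$.

**Proposition 3 (Operations on $\beta$).** *Coordinatewise maps do not increase $\beta(r)$. The joint sequence formed by countably many independent sequences has $\beta(r)$ at most the sum of their coefficients. A joint law within total variation distance $d$ of some product law is within $3d$ of the product of its marginals.*

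These are consequences of data processing and the triangle inequality for total variation.

## 3 A Tail Framework for the Realized Coverage

An *envelope* is a nonincreasing sequence $a:\{0,1,\dots\}\to[0,1]$ with $a(0)=1$ and $a(r)\to0$. No regularity is assumed. Let $\mathcal A(a)$ be the class of stationary score processes with continuous marginal and $\alpha(r)\le a(r)$ for all $r\ge1$. Let $\mathcal B(a)\subseteq\mathcal A(a)$ be the class defined by $\beta(r)\le a(r)$.

Throughout, $\varepsilon,\delta\in(0,1/2]$ and $L=\log(1/\delta)$.

**Definition 4 (Calibration Sizes).** *With $r$ ranging over $\{0,1,\dots\}$, set*
$$
V(\varepsilon)=\sum_{a(r)>\varepsilon}a(r),\qquad
M(\varepsilon,\delta)=\max_{a(r)>\varepsilon\delta}\frac{r+1}{\log(2+\varepsilon/a(r))},\qquad
\Theta(\delta)=\sum_{a(r)>\delta}\frac1{\log(e/a(r))},
$$
*and*
$$
N_{\rm sp}(\varepsilon,\delta)=L\Big[\frac{V(\varepsilon)}{\varepsilon^2}+\frac{M(\varepsilon,\delta)+\Theta(\delta)}{\varepsilon}\Big],
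\qquad
N_{\rm opt}(\varepsilon,\delta)=L\Big[\frac{V(\varepsilon)}{\varepsilon^2}+\Theta(\delta)\Big].
$$

The three quantities correspond to three causes of bad calibration. The truncated long-run variance $V$ measures ordinary fluctuations. The term $M$ measures rare bursts of atypical scores of a single length. The term $\Theta$ measures long atypical stretches produced by dependence at many scales together.

### 3.1 Coverage Guarantees

In the next two theorems, $C$ is an absolute constant and $c>0$ depends only on $\gamma$. In particular, neither depends on the envelope.

**Theorem 5 (Split Conformal Calibration).** *For every envelope $a$, all $\varepsilon,\delta\in(0,1/2]$ and all $n\ge1$:*

*(a) If $n\ge C N_{\rm sp}(\varepsilon,\delta)$, then*
$$
\sup_{P\in\mathcal A(a)}P\big(|D(\hat q^{\rm sp})-\gamma|>C\varepsilon\big)\le\delta .
$$

*(b) If $n\le cN_{\rm sp}(\varepsilon,\delta)$, then*
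$$
\sup_{P\in\mathcal B(a)}P\big(|D(\hat q^{\rm sp})-\gamma|>c\varepsilon\big)\ge c\delta .
$$

The factor $1/\varepsilon$ in front of $M+\Theta$ appears because a stretch of only order $\varepsilon n$ atypical scores moves an order statistic by $\varepsilon$. A rule can be protected against such stretches. Put
$$
B=2\lceil C_*L\rceil+1,
$$
where $C_*$ is an absolute constant fixed in Appendix A.3. Take $B$ consecutive blocks of $\lfloor n/B\rfloor$ scores, compute the split conformal threshold in each, and let $\hat q^{\rm med}$ be their median. This rule uses neither $a$ nor $\varepsilon$.

**Theorem 6 (Minimax Calibration).** *For every envelope $a$, all $\varepsilon,\delta\in(0,1/2]$ and all $n\ge1$:*

*(a) If $n\ge CN_{\rm opt}(\varepsilon,\delta)$, then*
$$
\sup_{P\in\mathcal A(a)}P\big(|D(\hat q^{\rm med})-\gamma|>C\varepsilon\big)\le C\delta .
$$

*(b) If $n\le cN_{\rm opt}(\varepsilon,\delta)$, then every threshold rule $\hat q$, even one that knows $a$, $\varepsilon$ and $\delta$, satisfies*
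$$
\sup_{P\in\mathcal B(a)}P\big(|D(\hat q)-\gamma|>c\varepsilon\big)\ge c\delta .
$$

Appendix A.3 proves the upper bounds and Appendix A.4 the lower bounds. Their main ingredients are the two results below, which do not refer to conformal prediction.

### 3.2 Concentration at Every Mixing Rate

**Theorem 7 (Concentration under Strong Mixing).** *There is an absolute constant $C_0\ge1$ with the following property. Let $X_1,\dots,X_n$ take values in $[0,1]$ and satisfy $\alpha(r)\le a(r)$. Stationarity is not required. If $n\ge C_0N_{\rm sp}(\varepsilon,\delta)$, then*
$$
\mathbb P\Big(\sum_{i=1}^n(X_i-\mathbb EX_i)\ge C_0\,\varepsilon n\Big)\le\frac\delta2 .
$$

The proof is in Appendix A.1. By (1), Theorem 5(b) is a lower bound for deviations of sums of indicators. It shows that Theorem 7 can be improved only in its constants.

A simpler sufficient sample size follows from
$$
N_{\rm sp}(\varepsilon,\delta)\le\frac{4L\,\Theta(\varepsilon\delta)}{\varepsilon^2}. \tag{2}
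$$
To check this, note that $x\le1/\log(e/x)$ and
$$
\log(e/x)\le(2/\varepsilon)\log(2+\varepsilon/x)\qquad\text{for }x\in(0,1]. \tag{3}
$$
Also, $(r+1)/\log(e/a(r))\le\Theta(\varepsilon\delta)$ whenever $a(r)>\varepsilon\delta$. Hence $V\le\Theta(\varepsilon\delta)$ and $M\le2\Theta(\varepsilon\delta)/\varepsilon$, which gives (2).

### 3.3 Mixing Processes with Long Runs

**Theorem 8 (Long Runs).** *Let $b:\{0,1,\dots\}\to[0,1]$ be nonincreasing, let $R\ge1$ satisfy $b(R-1)>0$, and put*
$$
H=\sum_{r<R}\frac1{\log(e/b(r))}.
$$
*There is a stationary, finitely dependent, $\{0,1\}$-valued process $Z$ with $\mathbb P(Z_0=1)\le b(0)$ and $\beta_Z(r)\le b(r)$ for all $r\ge1$, such that*
$$
\mathbb P(Z_1=\dots=Z_m=1)\ge\exp\Big(-C\,\frac{m+R}{H}\Big)\qquad\text{for all }m\ge1 .
$$
*The constant $C$ is absolute.*

The proof is in Appendix A.2, and the idea is as follows. If $p(m)$ is the probability of a run of length $m$, mixing requires $p(2m+g)\le p(m)^2+b(g)$. This leaves open the possibility that the gap between two runs is filled at no cost. Doing so at every scale would produce the sum $H$.

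Simply filling such gaps would create too much long-range dependence. We instead add signed measures that raise the probability of a long run but vanish when any window of length comparable to $g$ is summed out. The main task is to show that the result is a probability measure.

## 4 Applications

### 4.1 When Beta-Type Tails Survive

Let $\Theta_\infty=\sum_{r\ge0}1/\log(e/a(r))$, where terms with $a(r)=0$ are zero. Call a sequence of rules *consistent* if $D(\hat q_n)\to\gamma$ in probability for continuous i.i.d. scores. Split conformal prediction is consistent.

**Corollary 9 (Exponential Tails).**

*(a) If $\Theta_\infty<\infty$, then for all $n\ge1$ and $\eta\in(0,1)$, with an absolute constant $c>0$,*
$$
\sup_{P\in\mathcal A(a)}P\big(|D(\hat q^{\rm sp})-\gamma|>\eta\big)\le2\exp\Big(-\frac{c\,n\eta^2}{\Theta_\infty}\Big).
$$

*(b) If $\Theta_\infty=\infty$, there is a single $P\in\mathcal B(a)$ such that every consistent sequence of rules satisfies*
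$$
\frac1n\log P\big(D(\hat q_n)\le\gamma/4\big)\longrightarrow0 .
$$

See Appendix A.5 for the proof. In case (a), the realized coverage obeys the Hoeffding bound for a beta law with effective sample size of order $n/\Theta_\infty$. In case (b), no effective sample size proportional to $n$ describes its tail.

### 4.2 Geometric Mixing

Let $a(r)=e^{-r/\tau}$ with $\tau\ge1$. Comparison with integrals gives $V(\varepsilon)\asymp\tau$ and $\Theta(\delta)\asymp\tau\log(1+L)$, and (3) gives $M\le2\tau/\varepsilon$. Therefore
$$
N_{\rm sp}\asymp\tau L\Big(\frac1{\varepsilon^2}+\frac{\log(1+L)}\varepsilon\Big),
\qquad
N_{\rm opt}\asymp\tau L\Big(\frac1{\varepsilon^2}+\log(1+L)\Big). \tag{4}
$$

**Corollary 10 (The Exponent $n/\log n$).** *Let $a(r)=e^{-r/\tau}$ with $\tau\ge1$.*

*(a) For $X_i$ as in Theorem 7, $n\ge2$ and $x>0$, with an absolute constant $c>0$,*
$$
\mathbb P\Big(\Big|\sum_{i=1}^n(X_i-\mathbb EX_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{c\,x^2}{\tau(n+x\log n)}\Big).
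$$

*(b) There are a single $P\in\mathcal B(a)$ and a constant $C_\gamma$ such that every consistent sequence of rules satisfies, for all large $n$,*
$$
P\big(D(\hat q_n)\le\gamma/4\big)\ge\exp(-C_\gamma\,n/\log n).
$$

This is also proved in Appendix A.5. Part (a) removes the factor $\log\log n$ from the bound of Merlevède, Peligrad and Rio (2009). Part (b), applied to $\hat q^{\rm sp}$, shows that $\log n$ cannot be replaced by anything of smaller order, even if the constants may depend on the process.

### 4.3 Other Mixing Rates

Evaluating Definition 4 gives the following orders. The implied constants may depend on $\kappa$.

| Envelope $a(r)$ | Split conformal, $N_{\rm sp}$ | Best rule, $N_{\rm opt}$ |
|---|---|---|
| $\mathbf 1\{r<m\}$ | $mL\varepsilon^{-2}$ | $mL\varepsilon^{-2}$ |
| $e^{-r}$ | $L\varepsilon^{-2}+\varepsilon^{-1}L\log(1+L)$ | $L\varepsilon^{-2}+L\log(1+L)$ |
| $e^{-r^\kappa}$, $0<\kappa<1$ | $L\varepsilon^{-2}+\varepsilon^{-1}L^{1/\kappa}$ | $L\varepsilon^{-2}+L^{1/\kappa}$ |
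| $(1+r)^{-\kappa}$, $\kappa>1$ | $L\varepsilon^{-2}+\varepsilon^{-1-1/\kappa}\delta^{-1/\kappa}$ | $L\varepsilon^{-2}+\delta^{-1/\kappa}$ |
| $(1+r)^{-\kappa}$, $0<\kappa<1$ | $\varepsilon^{-1-1/\kappa}\delta^{-1/\kappa}$ | $L\varepsilon^{-1-1/\kappa}+\delta^{-1/\kappa}$ |

The split conformal upper bounds in the last three rows agree with the known inequalities cited in Section 1.1. Under polynomial mixing and at high confidence, split conformal prediction needs more data than the best rule by a factor of order $\varepsilon^{-1-1/\kappa}$.

## 5 Conclusion

The center and the tail of the realized-coverage law depend on different features of the mixing rate. The center is governed by $\sum_r a(r)$. The tail also involves $\sum_r1/\log(e/a(r))$, and the exponential decay of the beta law survives throughout a mixing class exactly when this second series converges. Split conformal prediction pays an extra factor for atypical stretches of scores, which a median over blocks removes.

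The results hold up to constant factors in $n$, $\varepsilon$ and $\delta$, and the constants have not been optimized for numerical use. We have not determined the sharp dependence on $\gamma$ as $\gamma\to1$. The guarantee for $\hat q^{\rm med}$ concerns realized coverage, and we do not claim exact marginal validity for it.

## References

Aaronson, J., Gilat, D., Keane, M. and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. *Annals of Probability* 17.

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability* 13.

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Bryc, W. and Dembo, A. (1996). Large deviations and strong mixing. *Annales de l'IHP Probabilités et Statistiques* 32.

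Dedecker, J. and Gouëzel, S. (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electronic Communications in Probability* 20.

Dedecker, J., Gouëzel, S. and Merlevède, F. (2018). Large and moderate deviations for bounded functions of slowly mixing Markov chains. *Stochastics and Dynamics* 18.

Humbert, P., Le Bars, B., Bellet, A. and Arlot, S. (2023). One-shot federated conformal prediction. *ICML*.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*.

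Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields* 151.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Noonan, A. (2026). The exceedance design effect: effective sample size for thresholds under clustering. arXiv:2608.21262.

Oliveira, R. I., Orenstein, P., Ramos, T. and Romano, J. V. (2024). Split conformal prediction and non-exchangeable data. *JMLR* 25.

Papadopoulos, H., Proedrou, K., Vovk, V. and Gammerman, A. (2002). Inductive confidence machines for regression. *ECML*.

Ramos, T. R., Graziadei, H. and Cabezas, L. M. C. (2026). Conformal prediction via transported beta laws. arXiv:2605.19024.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Schleimer, S., Wilkerson, D. S. and Aiken, A. (2003). Winnowing: local algorithms for document fingerprinting. *SIGMOD*.

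Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics* 118.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.

Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

## Appendix A. Proofs

### A.1 Proof of Theorem 7

Write $\bar X_i=X_i-\mathbb EX_i$, $V=V(\varepsilon)$ and $M=M(\varepsilon,\delta)$. Set
$$
Q=\min\{r:a(r)\le\varepsilon\delta\},\qquad
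u=\Big\lceil20\Big(\frac V\varepsilon+M+\Theta(\varepsilon\delta)\Big)\Big\rceil,\qquad
K=\big\lceil\tfrac12\log(1/\varepsilon)\big\rceil .
$$
Taking $r=Q-1$ in the definition of $M$ gives $Q\le M\log(e/\delta)$. Hence $\Theta(\varepsilon\delta)\le\Theta(\delta)+Q/\log(e/\delta)\le\Theta(\delta)+M$. It follows that
$$
Q\le3N_{\rm sp},\qquad u\le42\,\varepsilon N_{\rm sp}/L. \tag{5}
$$

The first three steps prove that, for every window $J$ of at most $Q$ consecutive indices,
$$
\log\mathbb E\exp\Big(\frac1{2u}\sum_{i\in J}\bar X_i\Big)\le C_2\,\frac{\varepsilon Q}u \tag{6}
$$
with an absolute constant $C_2$. In these steps we redefine $\bar X_i=0$ for $i\in\mathbb Z\setminus J$. The resulting sequence has mixing coefficients at most $\tilde a(r)=a(r)\mathbf 1\{r<Q\}$.

**Step 1: variances.** For $r<Q$, the inequality $M\le u/20$ gives $2+\varepsilon/a(r)\ge e^{20r/u}$. Therefore
$$
\tilde a(r)\le\varepsilon e^{-2r/u}\qquad(r\ge u). \tag{7}
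$$
In $\sum_r\tilde a(r)$, the terms exceeding $\varepsilon$ contribute at most $V\le\varepsilon u$. The other terms with $r<u$ contribute at most $\varepsilon u$, and so do the terms with $r\ge u$, by (7). By Proposition 1, every interval $I$ satisfies
$$
\operatorname{Var}\Big(\frac1u\sum_{i\in I}\bar X_i\Big)\le\frac{2|I|}{u^2}\sum_r\tilde a(r)\le\frac{6\varepsilon|I|}u. \tag{8}
$$

**Step 2: intervals of length at most $Ku$.** Let $|I|\le Ku$, $S=u^{-1}\sum_{i\in I}\bar X_i$ and $K'=\lceil|I|/u\rceil\le K$. Let $S_l$ be the part of $S$ coming from the first $lu$ indices of $I$, with $S_l=S$ for $l\ge K'$. Then $|S_{l+1}-S_l|\le1$.

Suppose that $S\ge s+3$ for an integer $s\ge1$. At the first $l$ with $S_l\ge1$ we have $S_l\le2$, and so $S-S_{l+s}\ge1$. For fixed $l$, the events $\{S_l\ge1\}$ and $\{S-S_{l+s}\ge1\}$ are separated by a lag of at least $su$. A union bound over $l$, Chebyshev's inequality, (7) and (8) give
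$$
\mathbb P(S\ge s+3)\le K'\big[(6\varepsilon K')^2+\varepsilon e^{-2s}\big].
$$
Since $e^x\le1+x+4x^2$ for $x\le4$, and $S\le K'$,
$$
\mathbb Ee^S\le1+\frac{24\varepsilon|I|}u+\sum_{s=1}^{K'-3}e^{s+4}\,\mathbb P(S\ge s+3).
$$
The sum is empty unless $K'\ge4$, and in that case $K'\le2|I|/u$. It is at most $\varepsilon K'(36\varepsilon K^2e^{K+2}+e^4)$, and $\varepsilon K^2e^K\le\varepsilon e^{2K}\le e^2$. Thus, for an absolute constant $C_1$,
$$
\log\mathbb Ee^S\le C_1\varepsilon|I|/u. \tag{9}
$$
If $Q\le Ku$, this proves (6), by Jensen's inequality.

**Step 3: longer windows.** Suppose that $Q>Ku$. Put $m_j=2^jKu$, and let $j_*$ be the first index with $m_{j_*}\ge Q$, so that $m_{j_*}<2Q$. Define
$$
g_j=\#\{r\ge0:\tilde a(r)>\exp(-2^{j+2}K)\}.
$$
Then $\tilde a(g_j)\le\exp(-2^{j+2}K)$. If $r$ is counted in $g_j$, then $r<Q$ and $\log(e/a(r))\le5\cdot2^jK$. Summing first over $j$ gives
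$$
\sum_{j\ge0}\frac{g_j}{m_j}\le\frac1u\sum_{r<Q}\frac{10}{\log(e/a(r))}=\frac{10\,\Theta(\varepsilon\delta)}u\le\frac12 .
$$

Let $\theta$ be uniform on $\{0,\dots,m_{j_*}-1\}$. The *cells of level $j$* are the intervals $\theta+lm_j+[0,m_j)$, $l\in\mathbb Z$. For each $j\le j_*$, delete the first $g_j$ sites of every cell of level $j$. Call the remaining set $E_\theta$. It is a uniform shift of a periodic set, so every site belongs to it with the same probability $\rho\ge1/2$.

Fix $\theta$. For $j\le j_*$, let $\Phi_j\ge1$ be the supremum, over cells $I$ of level $j$, of
$$
\mathbb E\exp\Big(\frac1u\sum_{i\in I\cap E_\theta}\bar X_i\Big).
$$
Define $\Phi_{j_*+1}$ in the same way, with $I$ a union of two adjacent cells of level $j_*$.

In a cell of level $0$, the remaining sites form an interval. Hence $\log\Phi_0\le C_1\varepsilon K$ by (9). In two adjacent cells of level $j$, the remaining sites are separated by a lag larger than $g_j$, and each of the two exponentials lies in $[0,\exp(2^jK)]$. Proposition 1 gives
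$$
\Phi_{j+1}\le\Phi_j^2+\exp(2^{j+1}K-2^{j+2}K)\le\Phi_j^2+\varepsilon\le e^\varepsilon\Phi_j^2 .
$$
Consequently,
$$
\log\Phi_{j_*+1}\le2^{j_*+1}(C_1K+1)\varepsilon\le4(C_1+1)\varepsilon Q/u .
$$

The window $J$ lies in two adjacent cells of level $j_*$. Moreover, $\rho\sum_{i\in J}\bar X_i$ is the average over $\theta$ of $\sum_{i\in J\cap E_\theta}\bar X_i$. By convexity,
$$
\log\mathbb E\exp\Big(\frac\rho u\sum_{i\in J}\bar X_i\Big)\le4(C_1+1)\frac{\varepsilon Q}u .
$$
Since $\rho\ge1/2$, Jensen's inequality yields (6) with $C_2=4(C_1+1)$.

**Step 4: the whole sample.** Return to the original variables, and assume $n\ge168N_{\rm sp}$. By (5), $n\ge Q$ and $\varepsilon n/u\ge4L\ge\log(8/\delta)$. Divide $\{1,\dots,n\}$ into at most $2n/Q$ consecutive windows of length $Q$, the last possibly shorter. Let $U_l$ be the centered sum over window $l$.

Apply Proposition 2 successively to the odd windows, taking for $\mathcal F$ the $\sigma$-field of the earlier odd windows and their auxiliary uniforms. Do the same for the even windows. This gives variables $U_l^*\overset d=U_l$, independent within each parity, with
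$$
\mathbb E\sum_l|U_l-U_l^*|\le2n\,a(Q)\le2n\varepsilon\delta .
$$
Thus $\sum_l|U_l-U_l^*|\ge8\varepsilon n$ with probability at most $\delta/4$. For each parity, (6) and Chernoff's bound give
$$
\mathbb P\Big(\sum U_l^*\ge(4C_2+2)\varepsilon n\Big)\le e^{-\varepsilon n/u}\le\delta/8 .
$$
The theorem follows with $C_0=\max(168,\,8C_2+12)$. ∎

### A.2 Proof of Theorem 8

The first lemma contains the main construction. The second changes its time scale.

**Lemma 11 (Signed Construction).** *Let $0<\psi(1)\le\dots\le\psi(G)<\infty$ satisfy $h:=\sum_{g\le G}1/\psi(g)\le1$, and put $\psi(g)=\infty$ for $g>G$. There is a stationary $\{0,1\}$-valued process $Y$ such that, for all $r,m\ge1$,*
$$
\mathbb P(Y_0=1)\le e^{-\psi(1)},\qquad
\beta_Y(r)\le e^{-\psi(\lceil r/8\rceil)},\qquad
\mathbb P(Y_1=\dots=Y_m=1)\ge e^{-6(m+G)/h}.
$$

*Proof.* **Step 1: the cost of a run.** Put $h_g=\sum_{r\le g}1/\psi(r)$. For $m\ge1$, define
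$$
f(m)=\min_{1\le g\le G}\frac{m+g}{h_g},\qquad w_m=e^{-6f(m)},
$$
and let $g(m)$ be a minimizer. Then
$$
m\le f(m)\le(m+G)/h,\qquad f(m)\ge\psi(g(m)). \tag{10}
$$
Only the last inequality needs an argument, and it is immediate if $g(m)=1$. If $g=g(m)>1$, subtract $m+g-1\ge f(m)h_{g-1}$ from $m+g=f(m)h_g$ to get $1\le f(m)/\psi(g)$.

For each $m$, fix a partition of an interval of length $m$ into consecutive *blocks*. If $m<2g(m)$, use a single block. Otherwise use blocks with lengths in $[2g(m),4g(m))$. Call a binary word of length $m$ *admissible* if it is constant on each block.

Consider an admissible word with $z\ge1$ zeros, whose maximal runs of ones have lengths $m_1,\dots,m_s$. We claim that
$$
s\le z,\qquad\sum_{i=1}^sf(m_i)\le f(m)-\frac z2. \tag{11}
$$
If $s=0$, then $z=m$ and (10) applies. If $s\ge1$, the word has at least two blocks, each of length at least $2g$, where $g=g(m)$. Hence $z\ge2$ and $(s-1)g\le z/2$, which gives $s\le z$. Using this same $g$ in the minimum that defines each $f(m_i)$,
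$$
\sum_if(m_i)\le\frac{m-z+sg}{h_g}\le\frac{m+g-z/2}{h_g}\le f(m)-\frac z2 .
$$

**Step 2: a signed measure.** For an interval $I$, define a signed measure on $\{0,1\}^I$ by
$$
\sigma_I=\bigotimes_{\text{blocks of }I}\big(\mathrm{Dirac}_{1\cdots1}-\mathrm{Dirac}_{0\cdots0}\big).
$$
It gives mass $\pm1$ to each admissible word, mass $+1$ to the all-ones word, and zero mass to other words. Summing out the coordinates of any one block annihilates it.

For a finite interval $\Lambda$, put
$$
\mu_\Lambda=\sum_{\mathcal I}\ \bigotimes_{I\in\mathcal I}w_{|I|}\sigma_I\ \otimes\bigotimes_{i\in\Lambda\setminus\bigcup\mathcal I}\mathrm{Dirac}_0 , \tag{12}
$$
where $\mathcal I$ ranges over all families of disjoint subintervals of $\Lambda$. Every nonempty family contributes total mass zero, so $\mu_\Lambda$ has total mass one.

**Step 3: positivity.** Fix a word $x\in\{0,1\}^\Lambda$. By (12), $\mu_\Lambda(x)$ is a sum over tilings of $x$, each weighted by the product of its tile weights. There are two kinds of tiles:

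- a *blank*, which is one site carrying a zero and has weight $1$;
- an *active tile*, which is an interval $I$ carrying an admissible word and has weight $w_{|I|}\sigma_I(x_I)$.

Call a tiling *plain* if all its active tiles carry only ones. Plain tilings have positive weight.

Every tiling has a unique plain refinement, obtained as follows. Replace each active tile that contains a zero by blanks on its zeros and by active tiles on its maximal runs of ones. We show that the tilings with any given refinement have positive total weight.

Fix a plain tiling. Call a string of its consecutive tiles *fusible* if it contains a blank, has no two adjacent active tiles, and spells an admissible word. The tilings with this refinement correspond bijectively to families of disjoint fusible strings, each string being fused into one active tile.

Fusing a string multiplies the weight by a factor $\zeta$ that depends only on that string. If the string has $z$ blanks and $l=z+s$ tiles, then $l\le2z$ by (11), and
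$$
|\zeta|=\frac{w_m}{\prod_iw_{m_i}}\le e^{-3z}\le4^{-l}.
$$
Put $\zeta=0$ for strings that are not fusible.

Let $\Xi_t$ be the sum of $\prod\zeta$ over families of disjoint strings among the first $t$ tiles. Then $\Xi_0=1$ and
$$
\Xi_t=\Xi_{t-1}+\sum_{l=1}^t\zeta_{[t-l+1,\,t]}\,\Xi_{t-l}.
$$
We prove by induction that $\Xi_t\ge\Xi_{t-1}/2>0$. If this holds before $t$, then $0<\Xi_{t-l}\le2^{l-1}\Xi_{t-1}$, so
$$
\Xi_t\ge\Xi_{t-1}\Big(1-\sum_{l\ge1}4^{-l}2^{l-1}\Big)=\frac{\Xi_{t-1}}2 .
$$
The total weight in question is the weight of the plain tiling times the final $\Xi_t$, and is therefore positive. Thus $\mu_\Lambda$ is a probability measure.

**Step 4: stationarity and runs.** Let $J\subseteq\Lambda$ be an interval. A family in (12) contributes nothing to the marginal on $J$ unless every block of each of its intervals meets $J$. Blocks have length less than $4G$. The marginal is therefore the same for all $\Lambda$ containing the $4G$-neighborhood of $J$. These marginals are consistent and translation invariant, and they define a stationary process $Y$.

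Consider the event that $Y=1$ throughout $J$. If every block of $I$ meets $J$, the only admissible word on $I$ compatible with this event is the all-ones word. Every family thus contributes a nonnegative amount to its probability. The family $\{J\}$ contributes $w_{|J|}$, which gives the run bound by (10).

For $J=\{0\}$, only families consisting of one interval containing $0$ contribute. By (10), $w_m\le e^{-\psi(g(m))}e^{-5m}$. Hence
$$
\mathbb P(Y_0=1)\le\sum_mm\,w_m\le e^{-\psi(1)} .
$$

**Step 5: mixing.** Let $t=\lfloor r/2\rfloor$. Sort the families in (12) according to the interval, if any, that contains both $t$ and $t+1$:
$$
\mu_\Lambda=\mu_{\Lambda\cap(-\infty,t]}\otimes\mu_{\Lambda\cap(t,\infty)}
+\sum_{I\ni t,\,t+1}w_{|I|}\;\mu_{\Lambda_I^-}\otimes\sigma_I\otimes\mu_{\Lambda_I^+}.
$$
Here $\Lambda_I^-$ and $\Lambda_I^+$ are the parts of $\Lambda$ to the left and right of $I$. Now sum out the coordinates $1,\dots,r-1$. The first term becomes a product probability measure on the past and the future.

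In the term indexed by $I$, consider the block containing $t$. If its length is at most $t$, it lies in $\{1,\dots,r-1\}$ and the term vanishes. A surviving term with $|I|=m$ therefore has $4g(m)>r/2$. By Step 3, its total variation norm is at most $2^mw_m$. There are at most $m$ such intervals of length $m$.

Apply Proposition 3, let $\Lambda\uparrow\mathbb Z$, and take the supremum over finite windows of the past and future. This gives
$$
\beta_Y(r)\le3\sum_{m:\ g(m)>r/8}m2^mw_m\le3e^{-\psi(\lceil r/8\rceil)}\sum_{m\ge1}m(2e^{-5})^m\le e^{-\psi(\lceil r/8\rceil)}.\qquad∎
$$

We next slow a process down by an integer factor $\tau\ge1$. A randomly shifted periodic grid would destroy mixing, so we use the sliding-minimum markers of Schleimer et al. (2003).

Let $(\xi_i)$ be i.i.d. uniform variables. Call $i$ a *marker* if it minimizes $\xi$ over some window of $\tau$ consecutive integers. Define a clock by $\chi(0)=0$ and $\chi(i)-\chi(i-1)=\mathbf 1\{i\text{ is a marker}\}$. Its intervals of constancy are called *segments*. For a stationary binary process $Y$ independent of $\xi$, the *$\tau$-dilation* of $Y$ is the stationary process $Z_i=Y_{\chi(i)}$. For $\tau=1$ it equals $Y$.

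**Lemma 12 (Dilation).** *Segments have length at most $\tau$, and each site is a marker with probability at most $4/\tau$. With $p=\mathbb P(Y_0=1)=\mathbb P(Z_0=1)$,*
$$
\beta_Z(r)\le\beta_Y(\lfloor r/\tau\rfloor)\quad(r\ge2\tau),\qquad
\beta_Z(r)\le\beta_Y(2)+18p\quad(r\ge1).
$$
*In particular, $\beta_Z(r)\le18p\,\mathbf 1\{r<2\tau\}$ if $Y$ is i.i.d.*

*Proof.* Every window of length $\tau$ contains a marker. A marker minimizes $\xi$ over the $\lceil(\tau+1)/2\rceil$ sites starting at it, or over those ending at it. This has probability at most $4/\tau$. In particular, the expected number of segments meeting an interval of length $m$ is at most $1+4m/\tau$.

Let $r\ge2\tau$. The past $(Z_i)_{i\le0}$ is a function of $Y^-=(Y_l)_{l\le0}$ and the markers at sites $\le0$. The future $(Z_i)_{i\ge r}$ is a function of $Y^+=(Y_{\chi(r)+l})_{l\ge0}$ and the markers at sites $>r$. These two collections of markers depend on disjoint sets of the $\xi_i$, so they are independent.

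Given $\xi$, we have $\chi(r)\ge\lfloor r/\tau\rfloor$. The conditional law of $(Y^-,Y^+)$ is therefore within $\beta_Y(\lfloor r/\tau\rfloor)$ of the product of its marginals. By stationarity, that product does not depend on $\xi$. This proves the first bound.

Replacing $Z_1,\dots,Z_{2\tau-1}$ by zeros changes the future with probability at most $9p$. It changes both the joint law and the product law by at most this amount. Hence $\beta_Z(r)\le\beta_Z(1)\le\beta_Z(2\tau)+18p$. ∎

*Proof of Theorem 8.* Put $\varphi(r)=\log(e/b(r))\ge1$. If $H\varphi(0)<32$, take $Z$ i.i.d. with success probability $b(0)$. A run of length $m$ then has probability at least $e^{-m\varphi(0)}\ge e^{-32m/H}$.

Otherwise, let $\tau=\lfloor H\varphi(0)/32\rfloor$ and $\lambda=16\tau$. Since $H\le R/\varphi(0)$,
$$
H\varphi(0)/4\le\lambda\le H\varphi(0)/2\le R/2 .
$$
Put $G=\lfloor(R-1)/\lambda\rfloor\ge1$ and $\psi(g)=4\varphi(\lambda g)$ for $g\le G$. By monotonicity of $\varphi$,
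$$
\frac H{8\lambda}\le\frac{H-\lambda/\varphi(0)}{4\lambda}\le h=\sum_{g\le G}\frac1{\psi(g)}\le\frac H{4\lambda}\le1 .
$$
Let $Z$ be the $\tau$-dilation of the process from Lemma 11. Then $\mathbb P(Z_0=1)\le e^{-\psi(1)}\le b(0)$.

For $r\le\lambda$, Lemma 12 gives $\beta_Z(r)\le19e^{-4\varphi(\lambda)}\le b(\lambda)\le b(r)$. For $r>\lambda$, it gives $\beta_Z(r)\le e^{-\psi(g)}$ with $g=\lceil\lfloor r/\tau\rfloor/8\rceil\ge r/\lambda$. This is at most $b(r)$, and it is zero once $g>G$.

With probability at least $1/2$, at most $2+8m/\tau$ segments meet $\{1,\dots,m\}$. Therefore
$$
\mathbb P(Z_1=\dots=Z_m=1)\ge\tfrac12\exp\Big(-\frac{48\lambda(2+8m/\tau+G)}H\Big)\ge\tfrac12\exp\Big(-\frac{48(128m+2R)}H\Big).
$$
Since $R\ge H$, the factor $1/2$ can be absorbed into the constant. ∎

### A.3 Proofs of Theorems 5(a) and 6(a)

**Split conformal prediction.** Take $\eta=2C_0\varepsilon$ and $n\ge C_0N_{\rm sp}$, so that $\eta n\ge2$. Apply Theorem 7 to $\mathbf 1\{F(T_i)\le\gamma-\eta\}$ and to $\mathbf 1\{F(T_i)>\gamma+\eta\}$. By (1), Theorem 5(a) holds with $C=2C_0$.

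**The median rule.** Put $\varepsilon_0=1/(4C_0)$, $C_3=4C_0/\varepsilon_0^2$ and $C_*=2C_3$. We may assume that $\varepsilon\le1/8$ and $\delta\le\varepsilon_0/2$, since otherwise the claim is trivial for large $C$. Let $m=\lfloor n/B\rfloor$. If $n\ge CN_{\rm opt}$ and $C$ is large enough, then
$$
m\ge2C_0V(\varepsilon)/\varepsilon^2,\qquad Bm\ge2C_3L\,\Theta(\delta). \tag{13}
$$

At most $V(\varepsilon)/\varepsilon$ lags have $a(r)>\varepsilon$. Hence $M(4\varepsilon,1/4)\le2V(\varepsilon)/\varepsilon$ and $\Theta(1/4)\le V(\varepsilon)/\varepsilon$, which gives
$$
N_{\rm sp}(4\varepsilon,1/4)\le2V(\varepsilon)/\varepsilon^2 .
$$
Let $X_l$ indicate that the coverage of the threshold from block $l$ differs from $\gamma$ by more than $8C_0\varepsilon$. By (13) and the first part of the proof, $\mathbb EX_l\le1/4$.

The sequence $X_1,\dots,X_B$ has envelope $a'(0)=1$ and $a'(d)=a((d-1)m)$ for $d\ge1$. Use primes for the quantities associated with $a'$. By monotonicity, $\Theta'(\delta)\le2+\Theta(\delta)/m$. Then (2) and (13) give
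$$
C_0N'_{\rm sp}(\varepsilon_0,\delta/\varepsilon_0)\le C_3L\big(2+\Theta(\delta)/m\big)\le B .
$$
By Theorem 7, $\mathbb P(\sum_lX_l\ge B/2)\le\delta/(2\varepsilon_0)$. Outside this event, a majority of the block coverages lie within $8C_0\varepsilon$ of $\gamma$. Since $F$ is monotone, so does $D(\hat q^{\rm med})$. ∎

### A.4 Proofs of Theorems 5(b) and 6(b)

We first restate Theorem 8 at a prescribed confidence level. For a nonincreasing $[0,1]$-valued sequence $b\to0$, let $\Theta_b$ be the sum $\Theta$ formed from $b$.

**Lemma 13 (Runs at Level $\delta$).** *There is an absolute constant $c_1>0$ such that, whenever $1\le m\le c_1L\,\Theta_b(\delta)$, some stationary binary process $Z$ satisfies*
$$
\mathbb P(Z_0=1)\le b(0),\qquad\beta_Z\le b,\qquad\mathbb P(Z_1=\dots=Z_m=1)\ge c_1\delta .
$$

*Proof.* Let $C\ge1$ be the constant in Theorem 8, and put $\omega=1/(2C)$. Define
$$
H=\Theta_b(\delta^\omega),\qquad R_1=\#\{r:b(r)>\delta^\omega\},\qquad R_2=\#\{r:b(r)>\delta\}.
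$$
Then $L\Theta_b(\delta)\le LH+R_2/\omega$. If $c_1\le\omega/48$, it follows that $m\le\omega LH$ or $m\le R_2/24$.

In the first case, $1\le R_1\le(1+\omega L)H$. Theorem 8 with $R=R_1$ gives a run probability of at least $e^{-C(1+2\omega L)}=e^{-C}\delta$.

In the second case, take $\tau=\lfloor R_2/2\rfloor\ge8m$ and dilate an i.i.d. Bernoulli$(\delta/18)$ sequence. Lemma 12 gives $\beta_Z\le b$. With probability at least $1/2$, the interval $\{1,\dots,m\}$ lies in one segment. The run probability is thus at least $\delta/36$. ∎

Given a stationary binary process $Z$ with $\beta_Z\le a$, we use the scores
$$
T_i=W_i-Z_i, \tag{14}
$$
where the $W_i$ are i.i.d. uniform on $(0,1)$ and independent of $Z$. This process belongs to $\mathcal B(a)$. With $\pi=\mathbb P(Z_0=1)$, its marginal satisfies $F(x)=\pi+(1-\pi)x$ on $[0,1]$. Write $\bar\gamma=\min(\gamma,1-\gamma)$. From now on, constants may depend on $\gamma$.

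**Step 1: the variance term, for every rule.** Suppose that $n\le LV(\varepsilon)/\varepsilon^2$. Put $a_0=1$ and
$$
a_j=a(2^{j+1})\,\mathbf 1\{a(2^{j+1})>\varepsilon\}\quad(j\ge1),\qquad d_j=a_j-a_{j+1}\quad(j\ge0).
$$
Finitely many $d_j$ are nonzero, and they sum to one. Set
$$
v=\sum_{j\ge0}2^jd_j=1+\sum_{j\ge1}2^{j-1}a_j .
$$
Then $v\ge V(\varepsilon)/4$, and $v\ge2^{j-1}\varepsilon$ whenever $d_j>0$. With $\rho=\gamma/72$, define
$$
p_j=\rho d_j,\qquad p_j'=p_j\big(1+2^{j-1}\varepsilon/v\big)\le2p_j .
$$

Let $Z$ be the coordinatewise maximum of independent $2^j$-dilations of i.i.d. Bernoulli$(p_j)$ sequences. Define $Z'$ in the same way from the $p_j'$. The component $j=0$ is i.i.d. By Lemma 12 and Proposition 3, both processes satisfy
$$
\beta(r)\le36\rho\sum_{j\ge1:\ 2^{j+1}>r}d_j\le a(r).
$$
Let $P,P'$ be the laws of the corresponding calibration samples (14). We have $\pi,\pi'\le2\rho$ and
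$$
\pi'-\pi\ge(1-2\rho)\sum_j(p_j'-p_j)\ge\rho\varepsilon/4 .
$$

Let $\eta=\rho(1-\gamma)\varepsilon/20$. If $|F(x)-\gamma|\le\eta$, then $x\in(0,1)$ and $1-x\ge(1-\gamma)/2$. Hence $F'(x)-F(x)=(\pi'-\pi)(1-x)>2\eta$. No threshold has coverage within $\eta$ of $\gamma$ under both laws.

The clocks have the same law in both models. Given the clocks, the sample involves one Bernoulli variable for each segment meeting $\{1,\dots,n\}$. Each such variable in component $j$ contributes at most $2(p_j'-p_j)^2/p_j$ to the relative entropy. Therefore
$$
\mathrm{KL}(P\|P')\le\sum_j\Big(1+\frac{4n}{2^j}\Big)2p_j\Big(\frac{2^{j-1}\varepsilon}v\Big)^2\le2\rho+\frac{2\rho n\varepsilon^2}v\le1+L .
$$
The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$ (Tsybakov, 2009, Chapter 2). So every rule misses $\gamma$ by more than $\eta$ with probability at least $\delta/(4e)$ under one of the two laws.

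**Step 2: the term $\Theta$, for every rule.** Let $P_1$ be the law of i.i.d. uniform scores on $(-1,0)$. Given $Z_1=\dots=Z_n=1$, the sample (14) has law $P_1$. Since $F(x)\le\pi$ for $x<0$, every rule satisfies
$$
P\big(D(\hat q)\le\pi\big)\ge\mathbb P(Z_1=\dots=Z_n=1)\,P_1(\hat q<0). \tag{15}
$$

If $P_1(\hat q<0)<1/2$, the rule has coverage $1$ with probability above $1/2$ under $P_1\in\mathcal B(a)$, and we are done. Otherwise, take $b=\gamma a/4$. Then
$$
\Theta_b(\gamma\delta/4)\ge\frac{\Theta(\delta)}{1+\log(4/\gamma)} .
$$
If $n\le cL\Theta(\delta)$ with $c$ small, Lemma 13 at level $\gamma\delta/4$ and (15) give $P(D(\hat q)\le\gamma/4)\ge c_1\gamma\delta/8$.

Steps 1 and 2 prove Theorem 6(b).

**Step 3: a failure criterion for the split threshold.** The quantity $N_{\rm sp}(\varepsilon,\delta)$ is nonincreasing in $\varepsilon$. After multiplying $\varepsilon$ by a constant, we may therefore assume $\varepsilon\le\bar\gamma/500$. By Step 1, we may also assume $n>LV(\varepsilon)/\varepsilon^2$, so that $\varepsilon n\ge1$.

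Put $A=5/(1-\gamma)$. We claim that, if $\pi\le\varepsilon$, the scores (14) satisfy
$$
P\big(D(\hat q^{\rm sp})\le\gamma-2\varepsilon\big)\ge\tfrac12\,\mathbb P\Big(\sum_{i=1}^nZ_i\ge A\varepsilon n\Big). \tag{16}
$$
Choose $x$ with $F(x)=\gamma-2\varepsilon$. Then $\gamma-3\varepsilon\le x\le\gamma$. Condition on $Z$, and suppose that $z=\sum_iZ_i\ge A\varepsilon n$. The number of scores at most $x$ has the law of $z+\operatorname{Bin}(n-z,x)$. Its mean is
$$
nx+z(1-x)\ge n\gamma+2\varepsilon n\ge k .
$$
A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). On that event $T_{(k)}\le x$, which proves (16).

Now let $b=\min(a,\varepsilon)$ and $M=M(\varepsilon,\delta)$. At most $M\log3$ lags have $a(r)>\varepsilon$, so $\Theta(\delta)\le2M+\Theta_b(\delta)$. Suppose that $n\le cN_{\rm sp}$ with $c\le1/5$. Since $n>LV(\varepsilon)/\varepsilon^2$, it follows that
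$$
\varepsilon n\le5cL\,\Theta_b(\delta)\qquad\text{or}\qquad\varepsilon n\le5cLM. \tag{17}
$$

**Step 4: one long run.** In the first case of (17), put $m=\lceil A\varepsilon n\rceil$. Then $m\le2A\varepsilon n\le n$, and $m\le c_1L\Theta_b(\delta)$ for small $c$. Lemma 13 supplies a process with $\pi\le\varepsilon$ and run probability at least $c_1\delta$. Now (16) applies.

**Step 5: bursts of one length.** In the second case of (17), let $r$ attain the maximum defining $M$. If $r=0$, then $M\le1/\log2\le V(\varepsilon)/\varepsilon$, which contradicts $n>LV(\varepsilon)/\varepsilon^2$. So $r\ge1$. Define
$$
\tau=\min\big\{\lfloor(r+1)/2\rfloor,\ \lceil20A\varepsilon n\rceil\big\},\qquad
p=\frac{\min(a(r),\varepsilon)}{18},\qquad
s=\Big\lceil\frac{20A\varepsilon n}\tau\Big\rceil .
$$
Then $\tau\le21A\varepsilon n\le n$ and $s\le41A\varepsilon n/\tau$. Let $Z$ be the $\tau$-dilation of an i.i.d. Bernoulli$(p)$ sequence. By Lemma 12, $\beta_Z\le a$ and $\pi\le\varepsilon$.

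With probability at least $1/2$, at most $10n/\tau$ segments meet $\{1,\dots,n\}$. Condition on such a clock. Call a segment *long* if it has at least $\tau/20$ sites in this window. The other segments cover at most $n/2$ sites, so there are at least $n/(2\tau)$ long segments.

We can therefore form $s$ disjoint groups, each containing $t=\lfloor1/(82A\varepsilon)\rfloor\ge1$ long segments. Since $tp\le1$, each group independently contains a segment on which $Z=1$ with probability at least
$$
tp/2\ge c_2\min\{1,a(r)/\varepsilon\},
$$
where $c_2\in(0,1)$ depends only on $\gamma$. If every group does, then $\sum_iZ_i\ge s\tau/20\ge A\varepsilon n$. Hence
$$
\mathbb P\Big(\sum_{i=1}^nZ_i\ge A\varepsilon n\Big)\ge\tfrac12\big(c_2\min\{1,a(r)/\varepsilon\}\big)^s. \tag{18}
$$

If $s=1$, this is at least $c_2\delta/2$, because $a(r)>\varepsilon\delta$. If $s>1$, then $\tau=\lfloor(r+1)/2\rfloor\ge(r+1)/3$, and (17) gives
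$$
s\le\frac{615\,A\,cL}{\log(2+\varepsilon/a(r))}.
$$
The negative logarithm of the base in (18) is at most a constant times $\log(2+\varepsilon/a(r))$. For small $c$, (18) is therefore at least $\delta/2$. In both cases, (16) completes the proof of Theorem 5(b). ∎

### A.5 Proofs of Corollaries 9 and 10

**Corollary 9(a).** Let $C\ge2$ be the constant in Theorem 5(a). Take $\varepsilon=\eta/C$ and $L=n\varepsilon^2/(4C\Theta_\infty)$. If $L\ge\log2$, then (2) and Theorem 5(a) bound the probability by $e^{-L}$. Otherwise $2e^{-L}\ge1$.

**Corollary 10(a).** We may assume $x\le n$. Take $\varepsilon=x/(C_0n)$ and $L=cx^2/(\tau(n+x\log n))$. For $c\le1$ we have $L\le n$, so $\log(1+L)\le2\log n$. If $L\ge\log2$ and $c$ is small, (4) gives $C_0N_{\rm sp}(\varepsilon,e^{-L})\le n$. Apply Theorem 7 to $X_i$ and to $1-X_i$. If $L<\log2$, the bound is trivial.

**The lower bounds.** For $i\ge1$, let $b_i=2^{-i}\gamma a/4$. Given integers $R_i\ge1$, take independent processes $Z^{(i)}$ from Theorem 8, with corresponding sums $H_i$. Put $Z=\max_iZ^{(i)}$. By Proposition 3, $\beta_Z\le a$, and also $\pi\le\gamma/4$.

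Let $P$ be the law of the scores (14). A consistent sequence of rules has $P_1(\hat q_n<0)\ge1/2$ for all large $n$. For such $n$ and every $i$, (15) gives
$$
P\big(D(\hat q_n)\le\gamma/4\big)\ge\tfrac12\exp\big(-C(n+R_i)/H_i\big). \tag{19}
$$

If $\Theta_\infty=\infty$, then $\sum_r1/\log(e/b_i(r))=\infty$ for each $i$. Choose $R_i$ so that $H_i\ge i$. Letting first $n\to\infty$ and then $i\to\infty$ in (19) proves Corollary 9(b).

If $a(r)=e^{-r/\tau}$ with $\tau\ge1$, choose $R_i=2^i$. For constants $C',c'>0$ depending only on $\gamma$,
$$
H_i\ge\sum_{r<2^i}\frac1{r+C'i}\ge\log\Big(1+\frac{2^i}{C'i}\Big)\ge c'i .
$$
Taking $i=\lceil\log_2n\rceil$ in (19) proves Corollary 10(b). ∎
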